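\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mC}{\boldsymbol{C}}
\newcommand{\ho}{\vh^\natural}
\newcommand{\mo}{\vm^\natural}
\newcommand{\wl}{w^\natural_\ell}
\newcommand{\xl}{x^\natural_\ell}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\minimize}{minimize}

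\title{A Short Proof of Exact and Stable Recovery by BranchHull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit BranchHull, the convex program of Aghasi, Ahmed, Hand and Joshi that factors an entrywise product in $\R^L$ when the factors have known signs and lie in known subspaces of dimensions $K$ and $N$. For Gaussian subspaces, those authors proved exact recovery from about $2(K+N)$ noiseless measurements. By a separate and longer argument, they proved stable recovery from $C(K+N)$ noisy ones, with $C$ unspecified. We give one self-contained proof of both theorems in about a page. It rests on the inequality of arithmetic and geometric means, and on the fact that a linear function taking both signs on a convex set has a zero there. The proof also shows that stable recovery needs no more measurements than exact recovery.
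\end{abstract}

\section{Introduction}

This note concerns the problem of finding two vectors $\vw^\natural,\vx^\natural\in\R^L$ when only their entrywise product is observed. Versions of it arise in blind deconvolution [\cite{ahmed2014}] and in self-calibration [\cite{ling2015}]. To make the factors identifiable, one usually confines each to a known subspace. Even then, they are determined only up to the rescaling $(c\vw^\natural,c^{-1}\vx^\natural)$.

\cite{ahmed2014} treat such problems by lifting them to a semidefinite program over matrices. \cite{branchhull} observed that lifting is unnecessary if the signs of the entries are known. Each measurement then places a pair of unknowns on a specified branch of a hyperbola, and replacing each branch by its convex hull gives the program BranchHull. They proved one recovery theorem for noiseless data and another for noisy data. We derive both, in slightly stronger form, from a single elementary argument.

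\subsection{Problem Formulation}

Let $\mB\in\R^{L\times K}$ and $\mC\in\R^{L\times N}$ have rows $\vb_\ell^\intercal$ and $\vc_\ell^\intercal$. For nonzero $\ho\in\R^K$ and $\mo\in\R^N$, and noise $\vxi\in\R^L$, set
\[
\wl=\vb_\ell^\intercal\ho,\qquad \xl=\vc_\ell^\intercal\mo,\qquad
y_\ell=\wl\xl(1+\xi_\ell),\qquad s_\ell=\sign(\wl).
\]
Given $\mB,\mC,\vy$ and $\vs$, BranchHull is the program
\begin{equation}\tag{BH}\label{bh}
\minimize_{\vh\in\R^K,\ \vm\in\R^N}\ \|\vh\|_2^2+\|\vm\|_2^2
\quad\text{subject to}\quad
\sign(y_\ell)\,(\vb_\ell^\intercal\vh)(\vc_\ell^\intercal\vm)\ge|y_\ell|,\quad
s_\ell\,\vb_\ell^\intercal\vh\ge0,\quad \ell\in[L].
\end{equation}
Its target is the rescaling of $(\ho,\mo)$ whose two parts have equal norm,
\[
\vz^\circ=\left(\ho\sqrt{\frac{\|\mo\|_2}{\|\ho\|_2}},\ \mo\sqrt{\frac{\|\ho\|_2}{\|\mo\|_2}}\right).
\]

\subsection{Main Results}

We begin with exact recovery.

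\begin{theorem}[Noiseless Case]\label{thm:exact}
Fix nonzero $\ho\in\R^K$ and $\mo\in\R^N$, and let all entries of $\mB$ and $\mC$ be independent $\mathcal N(0,1)$ variables. Put $n=K+N-2$ and suppose that $L>2n$. If $\vxi=0$, then $\vz^\circ$ is the unique minimizer of \eqref{bh} with probability at least
\begin{equation}\label{prob}
1-\exp\left(-\frac{(L-2n)^2}{2L}\right).
\end{equation}
\end{theorem}

Theorem 1 of \cite{branchhull} assumes $L>2K+2N-3=2n+1$, and its probability bound is \eqref{prob} with $L-1$ in place of $L$. Since $(L-2n)^2/L=L(1-2n/L)^2$ increases for $L>2n$, that theorem follows from ours. The same number of measurements also suffices in the presence of noise.

\begin{theorem}[Noisy Case]\label{thm:noise}
Let $\ho,\mo,\mB,\mC,n$ and $L$ be as in Theorem~\ref{thm:exact}. With probability at least \eqref{prob}, the following holds simultaneously for all $\vxi$ with $\epsilon=\|\vxi\|_\infty\le1$. The program \eqref{bh} has a unique minimizer $\vz^*=(\vh^*,\vm^*)$, and
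\[
\|\vz^*-\vz^\circ\|_2\le4\sqrt{\epsilon}\,\sqrt{\|\ho\|_2\|\mo\|_2}.
\]
If $\epsilon<1$, the constant $4$ can be replaced by $\sqrt6$.
\end{theorem}

Theorem 2 of \cite{branchhull} gives the displayed error bound with probability $1-e^{-cL}$ when $L\ge C(K+N)$, for unspecified absolute constants. If $L\ge4(K+N)$, then $L-2n\ge L/2$, so we obtain that theorem with $C=4$ and $c=1/8$.

\subsection{Discussion}

The closest earlier proof is the original one, which has eight lemmas in two chains. The noiseless chain passes to an auxiliary program with linearized constraints and reduces optimality to the covering of a sphere by hemispheres. It then quotes Schl\"afli's count of the regions of a hyperplane arrangement, followed by Hoeffding's inequality. The noisy chain expands the bilinear constraints around the signal. To control the resulting cross term, it needs a second covering property, which prescribes two signs at once. That property is proved by smoothing, concentration, a net, and operator norm bounds for Gaussian matrices. This handles noise of one sign, and a further reduction handles general noise. Later work on sparse versions of BranchHull uses Rademacher complexity and the small ball method [\cite{sparse2018}], and keeps the reduction to noise of one sign [\cite{sparse2019}].

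Our main simplification is not to expand the product. After division by the true values, a constraint reads $u\ge0$, $uv\ge1+\xi_\ell$, and it implies $u+v\ge2\sqrt{1+\xi_\ell}$. This inequality is linear in the unknowns, has no cross term, and holds for noise of either sign. One such inequality, applied at the minimizer, shows that $\vz^*$ is well correlated with $\vz^\circ$. The auxiliary program, the second covering property and the reduction on the noise all become unnecessary. Our other simplification is to prove the exponential tail bound directly by induction. This replaces the exact count of regions, the check of general position, and the binomial tail estimate.

Several ingredients are borrowed. The vectors $\va_\ell$ and the event $E$ below are coordinate-free versions of those in Lemma 3 of \cite{branchhull}, whose covering approach parallels the analysis of PhaseMax by \cite{goldstein2018}. For $\vxi=0$, the inequality $u+v\ge2$ is the tangent inequality in their Lemma 2, and their Lemma 6 also turns correlation into distance by comparing objective values. Our induction step is the dichotomy behind Schl\"afli's recursion, as used by \cite{wendel1962} and \cite{cover1965}, with the exponential weight familiar from \cite{hoeffding1963}. The statement of Lemma~\ref{lem} is not new. It also follows from the exponential Markov inequality and the one-sided form of Wendel's formula in \citet[Proposition 2.1]{tikhomirov2023}. For a recent proof of the exact formula by deformation, see \cite{kabluchko2026}. Our proofs invoke none of these results.

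\subsection{Organization of the paper}

Section~\ref{notation} fixes notation, and Section~\ref{mainproof} contains the whole proof of both theorems. Section~\ref{necessity}, which the theorems do not depend on, shows that the event used in the proof is also necessary for exact recovery.

\subsection{Notation}\label{notation}

We identify a pair $(\vh,\vm)$ with a vector $\vz\in\R^{K+N}$, and abbreviate $\{1,\dots,L\}$ to $[L]$. As usual, $\sign(0)=0$. The set of vectors orthogonal to $\va$ is $\va^\perp$. A random vector $\va$ is \emph{symmetric} if $\va$ and $-\va$ have the same law.

\section{Technical Proofs}

Theorem~\ref{thm:exact} is the case $\epsilon=0$ of Theorem~\ref{thm:noise}, so we prove the two together.

\subsection{Proof of Theorems \ref{thm:exact} and \ref{thm:noise}}\label{mainproof}

We first bound the probability that a system of symmetric random inequalities has a solution.

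\begin{lemma}\label{lem}
Let $\va_1,\dots,\va_L$ be independent symmetric random vectors in a Euclidean space, and let $T$ be a fixed subspace of dimension $n$. For every $t\ge0$,
\[
\PP\bigl(\text{some $\vd\in T$ has $\langle\va_\ell,\vd\rangle>0$ for all $\ell\in[L]$}\bigr)\le e^{t(2n-L)}(\cosh t)^L .
\]
\end{lemma}

\begin{proof}
We use induction on $L$, for all subspaces at once. For $L=0$ the right side is at least $1$. For $L\ge1$, consider the convex set
\[
D=\{\vd\in T:\langle\va_\ell,\vd\rangle>0\text{ for all }\ell<L\}.
\]
Let $A_+$ and $A_-$ be the events that $\langle\va_L,\cdot\rangle$ takes a positive value on $D$ and a negative value on $D$, respectively. We must bound $\PP(A_+)$. Negating $\va_L$ preserves the joint law and exchanges the two events, so
\[
2\,\PP(A_+)=\PP(A_+\cup A_-)+\PP(A_+\cap A_-).
\]
On the union, $D$ is nonempty. By the induction hypothesis, this has probability at most $e^{t(2n-L+1)}(\cosh t)^{L-1}$.

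On the intersection, $\langle\va_L,\cdot\rangle$ takes both signs on the convex set $D\subseteq T$. Hence $T\cap\va_L^\perp$ has dimension $n-1$ and meets $D$. Conditioning on $\va_L$ and applying the induction hypothesis to $T\cap\va_L^\perp$, we see that this has probability at most $e^{t(2n-L-1)}(\cosh t)^{L-1}$.

The two bounds add up to $2e^{t(2n-L)}(\cosh t)^L$.
\end{proof}

We now apply the lemma to BranchHull.

\begin{proof}[{\bf Proof of Theorems \ref{thm:exact} and \ref{thm:noise}}]
Normalizing $\ho$ and $\mo$ divides both $\vz^\circ$ and the feasible set by $\sqrt{\|\ho\|_2\|\mo\|_2}$. We may therefore take them to be unit vectors, so that $\vz^\circ=(\ho,\mo)$ and $\|\vz^\circ\|_2^2=2$. We discard the null event that some $\wl$ or $\xl$ vanishes.

\medskip\noindent\emph{The minimizer.}
For $\vz=(\vh,\vm)$, put $u_\ell=\vb_\ell^\intercal\vh/\wl$ and $v_\ell=\vc_\ell^\intercal\vm/\xl$. If $\xi_\ell>-1$, the $\ell$th pair of constraints in \eqref{bh} is
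\begin{equation}\label{uv}
u_\ell\ge0,\qquad u_\ell v_\ell\ge1+\xi_\ell .
\end{equation}
This describes the epigraph of the convex function $u\mapsto(1+\xi_\ell)/u$ on $u>0$. If $\xi_\ell=-1$, only the constraint $u_\ell\ge0$ remains. Thus the feasible set is closed and convex. It contains $\sqrt{1+\epsilon}\,\vz^\circ$, where $u_\ell=v_\ell=\sqrt{1+\epsilon}$. So it has a unique point $\vz^*$ of least norm, and
\begin{equation}\label{norm}
\|\vz^*\|_2^2\le2(1+\epsilon).
\end{equation}

\noindent\emph{The event.}
We have $u_\ell+v_\ell=\langle\vz^\circ+\va_\ell,\vz\rangle$, where
\[
\va_\ell=\left(\frac{\vb_\ell-\wl\ho}{\wl},\ \frac{\vc_\ell-\xl\mo}{\xl}\right).
\]
These vectors are independent and lie in the subspace $T=(\ho)^\perp\times(\mo)^\perp$, which has dimension $n$. They are symmetric, because the reflections $\vb_\ell\mapsto\vb_\ell-2\wl\ho$ and $\vc_\ell\mapsto\vc_\ell-2\xl\mo$ preserve the Gaussian law, fix the numerators, and negate the denominators. Let
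\[
E=\{\text{for every $\vd\in T$ there is an $\ell\in[L]$ with $\langle\va_\ell,\vd\rangle\le0$}\}.
\]
This event does not involve $\vxi$. Lemma~\ref{lem} with $t=(L-2n)/L$, together with $\cosh t\le e^{t^2/2}$, gives
\[
1-\PP(E)\le e^{-t(L-2n)+Lt^2/2}=e^{-(L-2n)^2/(2L)} .
\]

\noindent\emph{The error.}
Assume that $E$ holds, and take $\vd$ to be the orthogonal projection of $\vz^*$ onto $T$. Since every $\va_\ell$ lies in $T$, we get an $\ell$ with $\langle\va_\ell,\vz^*\rangle\le0$. If $\epsilon<1$, then by \eqref{uv} the values $u_\ell$ and $v_\ell$ at $\vz^*$ are positive, and
\[
\langle\vz^\circ,\vz^*\rangle\ \ge\ u_\ell+v_\ell\ \ge\ 2\sqrt{u_\ell v_\ell}\ \ge\ 2\sqrt{1-\epsilon}\ \ge\ 2(1-\epsilon).
\]
Combining this with \eqref{norm},
\[
\|\vz^*-\vz^\circ\|_2^2=\|\vz^*\|_2^2-2\langle\vz^\circ,\vz^*\rangle+2\le2(1+\epsilon)-4(1-\epsilon)+2=6\epsilon .
\]
In particular, $\vz^*=\vz^\circ$ when $\epsilon=0$. Finally, if $\epsilon=1$, then \eqref{norm} alone gives $\|\vz^*-\vz^\circ\|_2\le2+\sqrt2<4$.
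\end{proof}

\subsection{Necessity of the event $E$}\label{necessity}

Keep the notation of the proof, let $\vxi=0$, and suppose that $E$ fails. Choose $\vd\in T$ and $\gamma>0$ with $\langle\va_\ell,\vd\rangle>2\gamma$ for all $\ell$. At the point $\vz=(1-\gamma\tau)\vz^\circ+\tau\vd$ we have, as $\tau\downarrow0$,
\[
u_\ell=1+O(\tau),\qquad
u_\ell v_\ell=1+\tau\bigl(\langle\va_\ell,\vd\rangle-2\gamma\bigr)+O(\tau^2),\qquad
\|\vz\|_2^2=2-4\gamma\tau+O(\tau^2).
\]
For small $\tau>0$, this point is feasible and has smaller norm than $\vz^\circ$, so recovery fails. Up to a null set, $E$ is therefore exactly the event of noiseless recovery. Consequently, for almost every $(\mB,\mC)$, if BranchHull recovers $\vz^\circ$ from noiseless data, then it satisfies the error bound of Theorem~\ref{thm:noise} for all $\vxi$ with $\|\vxi\|_\infty\le1$.

\begin{thebibliography}{11}

\bibitem[Ahmed et~al.(2014)]{ahmed2014}
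Ali Ahmed, Benjamin Recht, and Justin Romberg.
\newblock Blind deconvolution using convex programming.
\newblock \emph{IEEE Trans. Inform. Theory}, 60(3):1711--1732, 2014.

\bibitem[Ling and Strohmer(2015)]{ling2015}
Shuyang Ling and Thomas Strohmer.
\newblock Self-calibration and biconvex compressive sensing.
\newblock \emph{Inverse Problems}, 31(11):115002, 2015.

\bibitem[Aghasi et~al.(2017)]{branchhull}
Alireza Aghasi, Ali Ahmed, Paul Hand, and Babhru Joshi.
\newblock BranchHull: Convex bilinear inversion from the entrywise product of signals with known signs.
\newblock arXiv:1702.04342, 2017.

\bibitem[Aghasi et~al.(2018)]{sparse2018}
Alireza Aghasi, Ali Ahmed, Paul Hand, and Babhru Joshi.
\newblock A convex program for bilinear inversion of sparse vectors.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1809.08359.

\bibitem[Aghasi et~al.(2019)]{sparse2019}
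Alireza Aghasi, Ali Ahmed, Paul Hand, and Babhru Joshi.
\newblock Bilinear compressed sensing under known signs via convex programming.
\newblock arXiv:1906.11636, 2019.

\bibitem[Goldstein and Studer(2018)]{goldstein2018}
Tom Goldstein and Christoph Studer.
\newblock PhaseMax: Convex phase retrieval via basis pursuit.
\newblock \emph{IEEE Trans. Inform. Theory}, 64(4):2675--2689, 2018.

\bibitem[Wendel(1962)]{wendel1962}
James~G. Wendel.
\newblock A problem in geometric probability.
\newblock \emph{Math. Scand.}, 11:109--111, 1962.

\bibitem[Cover(1965)]{cover1965}
Thomas~M. Cover.
\newblock Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\newblock \emph{IEEE Trans. Electronic Computers}, EC-14(3):326--334, 1965.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
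\newblock \emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem[Tikhomirov(2023)]{tikhomirov2023}
Konstantin Tikhomirov.
\newblock On the probability that convex hull of random points contains the origin.
\newblock arXiv:2304.13133, 2023.

\bibitem[Kabluchko and Tarasov(2026)]{kabluchko2026}
Zakhar Kabluchko and Alexander Tarasov.
\newblock Absorption probabilities for random convex hulls: Distribution-freeness via the wall-crossing method.
\newblock arXiv:2608.16752, 2026.

\end{thebibliography}
\end{document}
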